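\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\G{\mathcal{G}}
\newcommand\cC{\mathcal{C}}
\newcommand\cR{\mathcal{R}}
\newcommand\cI{\mathcal{I}}
\newcommand\Qb{\tilde{Q}}
\newcommand\lab{\tilde{\lambda}}
\newcommand\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Splitting of Option Purchases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer whose pricing measure differs from the market's can cut a claim into nonnegative legs and time the purchase of each leg separately. We determine what this is worth. In a general model, under an integrability condition, the least cost over all finite splittings equals the cost of a single purchase by an insider who knows from the start the variables on which the legs are written. We then treat European payoffs (nonnegative, almost everywhere continuous, of polynomial growth) on a defaultable Black--Scholes stock, when the buyer and the market use different constant default intensities. With $n$ vanilla legs fixed in advance, the excess over the insider's cost is $(c+o(1))n^{-1-\gamma}$. Here $\gamma\approx0.462$ is the smallest root of $D_\gamma(-\beta)=0$, where $D_\gamma$ is the parabolic cylinder function and $\beta$ is Shepp's Brownian bridge constant. We give a formula for $c$, which is positive unless the payoff vanishes almost everywhere on an identified range of strikes. When $c>0$, designing each leg at its purchase time leaves the limit unchanged and improves the order of the excess to exactly $n^{-2}$.
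\end{abstract}

{\bf Keywords}: optimal stopping, purchase timing, insider information, Brownian bridge, square-root boundary, quantization

\section{Introduction}

An investor who wants to own an option payoff need not acquire it in one transaction. A Call is the sum of a bull spread and a Call with a higher strike, and the two pieces can be bought on different days. Traders call this \emph{legging in}. It brings no expected gain to an investor who shares the market's pricing measure. For one who does not, different pieces may be cheapest at different times.

\citet{LL} introduced a model for the timing of a single purchase. The market quotes prices under a martingale measure $Q$, and the buyer minimizes her expected outlay under another one, $\Qb$. For a defaultable stock with constant default intensities, they show that Calls and Puts have trivial purchase times: the buyer either acts at once or waits until maturity. They also point out that this conclusion need not extend to a bull spread. Since a Call is built from bull spreads, two questions arise. How much can the buyer save by splitting her option? And how many legs does she need?

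The answer to the first question is that splitting is worth exactly as much as inside information (Theorem \ref{thm:insider}). Under an integrability condition, a buyer with arbitrarily many vanilla legs pays in the limit what she would pay for the whole claim if she knew the terminal stock price in advance. With $n$ legs, she does as well as with the best $n$-valued signal about that price.

The second question leads to our main result, Theorem \ref{thm:main}. It concerns the defaultable stock model with constant, unequal intensities, and a nonnegative, almost everywhere continuous payoff of polynomial growth. Let $V_n$ be the least cost with $n$ vanilla legs and $V_\infty$ its limit. We prove that
\[
\lim_{n\to\infty}n^{1+\gamma}(V_n-V_\infty)=\kappa\Big(\int_{y_*}^\infty (fa)^{1/(2+\gamma)}\,dy\Big)^{2+\gamma},\qquad \gamma\approx0.462 .
\]
Here $y$ is an affine function of the log-strike, $f$ is the payoff times an exponential weight, and $a$ is a positive function that does not depend on the payoff. The states $y\le y_*$ are those that the insider buys immediately. The numbers $\gamma$ and $\kappa>0$ depend on no parameter of the model.

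One might expect the rate $n^{-2}$, because smooth fit makes the loss from a slightly wrong purchase boundary quadratic. However, a leg of width $h$ is badly timed if it is bought within time $h^2$ of maturity. This happens with probability of order $h^{1+\gamma}$, which is larger than $h^2$. The slow rate is thus the price of committing to the strikes in advance. When the integral above is positive, legs designed at the moment of purchase achieve exactly the order $n^{-2}$ (Theorem \ref{thm:adaptive}).

To our knowledge, optimization over the decomposition of the claim has not been studied in this model. The timing of sales and of portfolio trades is treated by \citet{LeungLiu,LeungLiu13} and \citet{DHW}. In \citet{HH}, a portfolio is exercised piecemeal because of risk aversion. In all these works the contracts are given. The idea that tranching exploits differences of belief is familiar from equilibrium theory \citep{FG,EPZ}, and the correspondence between splittings and signals goes back to \citet{AM}. Theorem \ref{thm:insider} adapts these ideas to purchase timing. For a classical $n^{-2}$ loss from using $n$ contracts, see \citet{Wilson}.

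Our insider stops a Brownian bridge, a problem solved for a linear reward by \citet{Shepp}. \citet{DM} maximize the exponential of a bridge. We minimize it, and we borrow their coupling argument for the monotonicity of the boundary. Random pinning points are studied by \citet{Follmer}, \citet{LLL} and \citet{EV}. Those papers fix the prior, whereas we need the loss as the prior concentrates, uniformly over its shape. Survival exponents for square-root boundaries are due to \citet{Breiman}; see also \citet{Uchiyama}. The passage from one narrow leg to $n$ legs follows the pattern of Zador's theorem in quantization \citep{Zador,GL}, although our loss is not a function of a distance.

Section \ref{sec:overview} formulates the problem and proves the insider representation. Section \ref{sec:default} derives the asymptotics for a defaultable stock, and Section \ref{sec:adaptive} treats adaptive legs. Section \ref{sec:further} gives two applications and lists what remains open.

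\section{Problem Overview}\label{sec:overview}

Fix a horizon $T$, an interest rate $r\ge0$, and a filtration $(\F_t)_{0\le t\le T}$ satisfying the usual conditions. Stopping times take values in $[0,T]$. Let $Q$ and $\Qb$ be the equivalent martingale measures of the market and the buyer, and let $Z$ be the c\`adl\`ag density process of $\Qb$ with respect to $Q$. A claim $F\ge0$ payable at $T$ has market price $P_t(F)=\E^Q\{e^{-r(T-t)}F\mid\F_t\}$. The buyer's price $\tilde P_t(F)$ is defined in the same way under $\Qb$.

\subsection{The Buyer's Splitting Problem}

By the concatenation formula of \citet[Proposition 2.2]{LL}, the least cost of buying $F$ in one piece is
\begin{equation}\label{V}
V(F):=\inf_\tau\E^{\Qb}\{e^{-r\tau}P_\tau(F)\}=e^{-rT}\inf_\tau\E^Q\{Z_\tau F\}.
\end{equation}
This functional is superadditive, so splitting never hurts. Let $\G\subset\F_T$ be a $\sigma$-field for which $F$ is measurable. It describes the legs that the market quotes. For a stock $S$, vanilla legs correspond to $\G=\sigma(S_T)$ and arbitrary path-dependent legs to $\G=\F_T$. Define
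\[
V_n:=\inf\Big\{\sum_{i=1}^nV(F_i):\ F_i\ge0\text{ is $\G$-measurable},\ \sum_{i=1}^nF_i=F\Big\},\qquad V_\infty:=\lim_{n\to\infty}V_n .
\]
The legs are nonnegative, so the buyer never sells and never holds more than $F$.

\subsection{Legs as Inside Information}

\begin{theorem}\label{thm:insider}
Assume $\E^Q\{F\sup_tZ_t\}<\infty$, and let $\G_t=\bigcap_{t'>t}(\F_{t'\wedge T}\vee\G)$.
\begin{enumerate}[(i)]
\item $V_n=e^{-rT}\inf\E^Q\{FZ_{\tau_I}\}$, where the infimum is over $(\F_t)$-stopping times $\tau_1,\dots,\tau_n$ and $\G$-measurable $I$ with values in $\{1,\dots,n\}$.
\item $V_\infty=e^{-rT}\inf\E^Q\{FZ_\tau\}$, where the infimum is over $(\G_t)$-stopping times.
\item If $\G=\F_T$, then $V_\infty=e^{-rT}\E^Q\{F\inf_tZ_t\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For given purchase times,
\[
\sum_i\E^Q\{F_iZ_{\tau_i}\}\ge\E^Q\big\{F\min_i\E^Q\{Z_{\tau_i}\mid\G\}\big\}.
\]
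Equality holds for $F_i=F\one_{\{I=i\}}$, where $I$ is the first minimizing index. This proves (i).

Each $\tau_I$ is a $(\G_t)$-stopping time, which gives ``$\ge$'' in (ii). Conversely, let $\tau$ be a $(\G_t)$-stopping time. Round it up to the next point of a fine grid $t_1<\dots<t_m=T$. By right-continuity and dominated convergence, we may assume that $\tau$ takes values in the grid and that $\{\tau\le t_k\}\in\F_{t_k}\vee\G$.

As $I$ ranges over the finitely valued $\G$-measurable variables, the union of the $\sigma$-fields $\F_{t_k}\vee\sigma(I)$ is an algebra generating $\F_{t_k}\vee\G$. We can therefore approximate all the events $\{\tau\le t_k\}$ in probability by events $E_k\in\F_{t_k}\vee\sigma(I)$, with a common $I$. The time $\min\{t_k:E_k\text{ occurs}\}\wedge T$ is of the form $\tau_I$, and it equals $\tau$ outside an event of arbitrarily small probability. This proves (ii).

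For (iii), every $\F_T$-measurable time is a $(\G_t)$-stopping time. Take the minimizer of $Z$ on a grid, and refine the grid.
\end{proof}

\section{Splitting Options on a Defaultable Stock}\label{sec:default}

We use the defaultable stock model of \citet{LL} with constant intensities. Under $Q$, let $W$ be a Brownian motion and $\zeta$ an independent exponential default time of rate $\lambda$. The filtration is generated by $W$ and the default indicator, and
\[
S_t=S_0\exp\big(\sigma W_t+(r+\lambda-\sigma^2/2)t\big)\one_{\{t<\zeta\}},\qquad\sigma>0 .
\]
The buyer uses the intensity $\lab$. From now on the claim is $F(S_T)$ and $\G=\sigma(S_T)$.

\begin{assumption}\label{ass}
The intensities $\lambda,\lab>0$ are different. The Borel function $F:[0,\infty)\to[0,\infty)$ is continuous almost everywhere, and $F(x)\le C(1+x^C)$ for some $C$.
\end{assumption}

Put $\theta=|\lab-\lambda|/\sigma$, $\eta=\operatorname{sgn}(\lambda-\lab)$, $\chi=\theta/2-\eta\sigma$ and $X_t=\eta W_t+\chi t$. The density process is
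\[
Z_t=e^{-\theta X_{t\wedge\zeta}}(\lab/\lambda)^{\one_{\{\zeta\le t\}}}.
\]
On $\{\zeta>T\}$ we have $S_T=K(X_T)$, where
\[
K(y):=S_0\exp\big(\eta\sigma y+rT+\tfrac12(\lambda+\lab+\sigma^2)T\big).
\]
We call $y$ the \emph{state}, and we define the weighted payoff
\begin{equation}\label{f}
f(y):=\theta e^{-(r+\lambda+\chi^2/2)T}e^{(\chi-\theta)y}F(K(y)).
\end{equation}

Under $\Pb_{s,z}$, let $X$ be a standard Brownian motion on $[0,s]$ started at $z$. Write $s_t=s-t$ for the time to maturity and $p_s$ for the $N(0,s)$ density. Set
\[
u(z)=\int_0^ze^{-\theta x}dx,\quad g(s,z)=u(z)p_s(z),\quad w(s,z)=\sup_\tau\E_{s,z}\{g(s_\tau,X_\tau)\},\quad U=w-g,
\]
with $g(0,\cdot)=w(0,\cdot)=0$. The \emph{loss} from buying state $y$ at time $\tau$ is
\[
\ell_\tau(y):=w(T,-y)-\E_{T,0}\{g(s_\tau,X_\tau-y)\}\ge0,
\]
and the least total loss with $n$ purchase times is
\begin{equation}\label{Delta}
\Delta_n(f):=\inf_{\tau_1,\dots,\tau_n}\int_\R f(y)\min_i\ell_{\tau_i}(y)\,dy .
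\end{equation}

\begin{proposition}\label{prop:reduce}
Let $F^\circ=F\one_{(0,\infty)}$, let $V^{\rm def}=V(F(0)\one_{\{S_T=0\}})$, and let
\[
V_*:=\tilde P_0(F^\circ(S_T))+V^{\rm def}-\int_\R f(y)w(T,-y)\,dy .
\]
Under Assumption \ref{ass}, $\Delta_n(f)\le V_n-V_*\le\Delta_{n-1}(f)$ for $n\ge2$.
\end{proposition}

\begin{proof}
Consider a leg $F_i$ with $F_i(0)=0$, and let $f_i$ be its weighted payoff. Only the event $\{\zeta>T\}$ contributes to \eqref{V}. On that event every stopping time agrees with a Brownian one \citep{Jeulin}. By the Cameron--Martin formula, the cost of buying $F_i$ at $\tau$ is
\begin{align*}
\theta^{-1}\E_{T,0}\{f_i(X_T)e^{-\theta(X_\tau-X_T)}\}
&=\tilde P_0(F_i(S_T))-\E_{T,0}\{f_i(X_T)u(X_\tau-X_T)\}\\
&=\tilde P_0(F_i(S_T))-\int f_i(y)\,\E_{T,0}\{g(s_\tau,X_\tau-y)\}\,dy .
\end{align*}
Sum over the legs and minimize. The least cost of $F^\circ$ with $n$ legs is then $V_*-V^{\rm def}+\Delta_n(f)$. The default state costs at least $V^{\rm def}$ by superadditivity, and one extra leg buys it at that cost.
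\end{proof}

In the analysis of \eqref{Delta} we allow any $\theta\ge0$, and we show $\theta$ as a superscript when needed. For $h>0$,
\begin{equation}\label{scale}
g^\theta(h^2s,hz)=g^{\theta h}(s,z).
\end{equation}
Positive constants $c,C$ may change from line to line. They may depend on $\theta$ and on an upper bound for $s$. When $\theta=0$, \eqref{scale} removes the dependence on that bound.

\subsection{The Purchase Boundary of a Single State}

Let $Y$ be a standard Brownian bridge on $[0,1]$. Conditioning $X$ to end at $0$ gives
\begin{equation}\label{bridge}
w(s,z)=p_s(z)v(s,z),\qquad v(s,z):=\sup_{\tau\le1}\E\{u(z(1-\tau)+\sqrt s\,Y_\tau)\}.
\end{equation}
Since $u(z+x)-u(z)=e^{-\theta z}u(x)$, we have
\begin{equation}\label{vbar}
v(s,z)-u(z)=e^{-\theta z}\bar v(s,z),\qquad \bar v(s,z):=\sup_{\tau\le1}\E\{u(\sqrt s\,Y_\tau-z\tau)\}.
\end{equation}

Let $\Phi$ be the standard normal distribution function. Shepp's constant $\beta\approx0.8399$ is the positive root of $(1-\beta^2)\Phi(\beta)=\beta p_1(\beta)$. For $\theta=0$, the solution of \citet{Shepp} reads
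\begin{equation}\label{shepp}
\bar v^0(s,\xi\sqrt s)=\sqrt s\,\big((1-\beta^2)\Phi(\xi)/p_1(\xi)-\xi\big)\one_{\{\xi<\beta\}} .
\end{equation}

\begin{lemma}\label{lem:single}
\begin{enumerate}[(a)]
\item We have $|g|+w\le Ce^{-z^2/(4s)}$. The maps $(\theta,\xi)\mapsto\E_{1,0}\{g^\theta(s_\tau,\xi+X_\tau)\}$, indexed by $\tau$, are equicontinuous on compact sets. In particular, $w$ is continuous for $s>0$.
\item The delay region $\cC:=\{U>0\}$ equals $\{z<b(s)\}$, where $b$ is positive and nondecreasing, $b(s)/\sqrt s$ is nonincreasing, and
\[
\beta\sqrt s-Cs^{3/4}\le b(s)\le\beta\sqrt s .
\]
In particular, $b$ is locally Lipschitz on $(0,\infty)$.
\item For $\delta\ge0$, $U(s,b(s)-\delta)\le C\min(1,\delta^2/s)$.
\item Let $\theta>0$, and let $(s,z)$ range over a compact subset of $(0,\infty)\times\R$. For all small $\delta$, $z\le b(s)-\delta$ implies $U(s,z)\ge c\delta^2$.
\end{enumerate}
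\end{lemma}

\begin{proof}
(a) The bound follows from \eqref{bridge} and $u(x)\le x$. The function $g^\theta(s,z)$ is uniformly continuous on $[0,\theta_0]\times[\epsilon,1]\times\R$, which handles the event $\{\tau\le1-\epsilon\}$. The complementary event contributes at most
\[
p_1(\xi)\,\E\sup_{t\ge1-\epsilon}|u(\xi(1-t)+Y_t)|,
\]
and this tends to zero locally uniformly as $\epsilon\to0$.

By (a), the reward process is bounded and almost surely continuous on $[0,s]$. The standard theory \citep[Appendix D]{KS} therefore applies. In particular, $w$ solves $w_s=\frac12w_{zz}$ in $\cC$. Equivalently,
\begin{equation}\label{vpde}
\tfrac12v_{zz}=v_s+(z/s)v_z\quad\text{in }\cC .
\end{equation}
Also, $v$ is nondecreasing in $z$ by \eqref{bridge}.

(b) The function $\bar v$ is nonincreasing in $z$, and $\tau=1$ shows that it is positive for $z<0$. Hence $\cC=\{z<b(s)\}$ with $b\ge0$. From $u(x)\le x$ and \eqref{shepp} we get $b(s)\le\beta\sqrt s$.

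The bracket in \eqref{shepp} has a positive second derivative, and it vanishes at $\beta$ together with its first derivative. Since $u(x)\ge x-\frac\theta2x^2e^{\theta|x|}$, it follows that
\[
\bar v(s,\xi\sqrt s)\ge c\sqrt s\,(\beta-\xi)^2-Cs,\qquad0\le\xi\le\beta .
\]
This gives the lower bound on $b$.

For $\theta>0$, we have $(s,\xi\sqrt s)\notin\cC$ if and only if $\E\exp(-\theta\sqrt s(Y_\tau-\xi\tau))\ge1$ for all $\tau$. By Jensen's inequality, this persists when $s$ increases. So $b(s)/\sqrt s$ is nonincreasing.

It remains to show that $v(s,z)$ is nondecreasing in $s$ for $z\ge0$, which makes $b$ nondecreasing and hence positive. For $z=0$, replacing $\tau$ by $1$ on $\{Y_\tau<0\}$ restricts \eqref{bridge} to times with $Y_\tau\ge0$, and the claim is clear. For $z>0$ we follow \citet[Theorem 4.1]{DM}. Drive two bridges $X',X''$ from $z$ to $0$, of lengths $s$ and $s+\epsilon$, by the same Brownian motion. Comparison of the drifts gives $X''\ge X'$ until $X'$ hits zero. Let $\tau$ be the first time that $X'$ hits zero or leaves $\cC$. In either case,
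\[
v(s-\tau,X'_\tau)\le v(s+\epsilon-\tau,X''_\tau),
\]
where $v(0,0)=0$. The left side has mean $v(s,z)$, and the right side has mean at most $v(s+\epsilon,z)$.

(c) By \eqref{bridge}, $w$ is a supremum of functions whose $s$-derivatives are bounded by $C/s$. Thus $|w_s|\le C/s$. Since $w(s_t,X_t)$ is a supermartingale, $w_{zz}\le2w_s\le C/s$ in the sense of distributions. Also $|g_{zz}|\le C/s$. Therefore
\[
U(s,b(s)-\delta)+U(s,b(s)+\delta)-2U(s,b(s))\le C\delta^2/s .
\]
The last two terms on the left vanish, and $U$ is bounded by (a).

(d) For $0<z<b(s)$, \eqref{vpde} and the monotonicity of $v$ give $(v-u)_{zz}\ge\theta e^{-\theta z}$. The function $v-u$ is nonnegative and vanishes at $b(s)$, so it is at least $c\delta^2$ at $b(s)-\delta$. The bound extends to smaller $z$ because $\bar v$ is nonincreasing.
\end{proof}

The optimal time for $w$ is $\rho:=\inf\{t:X_t\ge b(s_t)\}\wedge s$. Write the Doob--Meyer decomposition as $w(s_t,X_t)=w(s,z)+M_t-A_t$. Then $A=0$ on $[0,\rho]$. It\^o's formula in the open set $\{z>b(s)\}$, where $w=g$, gives
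\begin{equation}\label{A}
dA_t\ge k(s_t,X_t)\one_{\{X_t>b(s_t)\}}\,dt,\qquad k(s,z):=e^{-\theta z}p_s(z)\Big(\frac zs+\frac\theta2\Big).
\end{equation}
The loss of any stopping time $\tau$ is
\begin{equation}\label{loss}
w(s,z)-\E_{s,z}\{g(s_\tau,X_\tau)\}=\E_{s,z}\{U(s_\tau,X_\tau)+A_\tau\}.
\end{equation}
The states that are best bought at time $0$ are those with $y\le y_*:=-b(T)$.

\subsection{Purchases Close to Maturity}

We recall some facts on parabolic cylinder functions \citep[Chapter 12]{NIST}. The function $\xi\mapsto D_\nu(-\xi)$ is entire in $\nu$ and solves $-D''+(\xi^2/4-1/2)D=\nu D$. It is asymptotic to $|\xi|^\nu e^{-\xi^2/4}$ as $\xi\to-\infty$. The zeros of $\nu\mapsto D_\nu(-\beta)$ are therefore the Dirichlet eigenvalues of this operator on $(-\infty,\beta)$. By Sturm--Liouville theory they are real and simple.

Let $\gamma$ be the smallest zero. The principal eigenvalue is $0$ on $\R$ and $1$ on $(-\infty,0)$, so
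\[
0<\gamma<1 .
\]
Numerically $\gamma\approx0.462$, but the proofs use only these inequalities. Set
\[
\alpha=1+\gamma,\qquad\psi_q(\xi)=e^{-\xi^2/4}D_{2q-1}(-\xi),\qquad H_q(s,z)=s^{-q}\psi_q(z/\sqrt s),\qquad H=H_{\alpha/2}.
\]
Each $H_q$ solves the heat equation $\partial_sH_q=\frac12\partial_z^2H_q$. The function $H$ is positive for $z<\beta\sqrt s$ and zero for $z=\beta\sqrt s$. Since $\psi_q(\beta)>0$ for real $q<\alpha/2$, the constant $c_0:=-\partial_q\psi_q(\beta)|_{q=\alpha/2}$ is positive. Define on $\cC$
\begin{equation}\label{a}
a(s,z):=H(s,z)-\E_{s,z}\{H(s_\rho,X_\rho);\,\rho<s\},
\end{equation}
and write $a(y):=a(T,-y)$ for $y>y_*$.

\begin{lemma}\label{lem:exit}
For $z\le b(s)$ and $\epsilon>0$,
\begin{equation}\label{tail}
\Pb_{s,z}\{0<s_\rho\le\epsilon\}\le C\epsilon^{\alpha/2}H(s+\epsilon,z).
\end{equation}
The function $a$ is continuous and strictly positive on $\cC$. Locally uniformly on $\cC$,
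\begin{equation}\label{limit}
\lim_{\epsilon\to0}\epsilon^{-\alpha/2}\,\Pb_{s,z}\{0<s_\rho\le\epsilon\}=\frac{2a(s,z)}{\alpha c_0}.
\end{equation}
\end{lemma}

\begin{proof}
The process $H(s_t+\epsilon,X_t)$, stopped at $\rho$, is a bounded nonnegative martingale. On $\{0<s_\rho\le\epsilon\}$ we have $0\le X_\rho/\sqrt{s_\rho+\epsilon}\le\beta/\sqrt2$, so its final value there is at least $c\epsilon^{-\alpha/2}$. This proves \eqref{tail}. It follows that
\begin{equation}\label{moment}
\mathcal M(q):=\E_{s,z}\{s_\rho^{-q};\,\rho<s\}
\end{equation}
converges for $\operatorname{Re}q<\alpha/2$, and that $\mathcal M(q)\le C_qs^{-q}$ for $0<q<\alpha/2$.

Let $\operatorname{Re}q<\alpha/2$, and apply optional stopping to $H_q(s_t,X_t)$ at $\rho\wedge(s-\epsilon)$. For $\xi\le\beta$ we have $|\psi_q(\xi)|\le C_q\psi_{\alpha/2}(\xi/\sqrt2)$. Hence the paths with $\rho>s-\epsilon$ contribute at most
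\[
C_q\epsilon^{\alpha/2-\operatorname{Re}q}\,\E_{s,z}\{H(2\epsilon,X_{s-\epsilon});\,\rho>s-\epsilon\}\le C_q\epsilon^{\alpha/2-\operatorname{Re}q}H(s+\epsilon,z),
\]
which tends to zero with $\epsilon$. Writing $\xi_\rho=X_\rho/\sqrt{s_\rho}$, we obtain
\[
\psi_q(\beta)\mathcal M(q)=H_q(s,z)-\E_{s,z}\big\{s_\rho^{-q}\big(\psi_q(\xi_\rho)-\psi_q(\beta)\big);\,\rho<s\big\}.
\]
By Lemma \ref{lem:single}(b), $|\xi_\rho-\beta|\le Cs_\rho^{1/4}$. So the right side is analytic for $\operatorname{Re}q<\alpha/2+1/4$, and it equals $a(s,z)$ at $q=\alpha/2$. Consequently
\[
\mathcal M(q)-\frac{a(s,z)}{c_0(\alpha/2-q)}
\]
extends continuously to $\operatorname{Re}q\le\alpha/2$.

We now use the Wiener--Ikehara theorem \citep[Section III.4]{Korevaar}. It states the following for a nondecreasing $\Gamma$ vanishing near $-\infty$. If $\int e^{-xt}d\Gamma(t)$ converges for $\operatorname{Re}x>1$, and its difference from $L/(x-1)$ extends continuously to $\operatorname{Re}x\ge1$, then $e^{-t}\Gamma(t)\to L$.

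Take $\Gamma(t)=\E_{s,z}\{s_\rho^{-1-\alpha/2};\,s_\rho\ge e^{-t}\}$, whose transform is $\mathcal M(1+\alpha/2-x)$. Then $e^{-t}\Gamma(t)\to a(s,z)/c_0$. Integration by parts in
\[
\Pb_{s,z}\{0<s_\rho<e^{-t}\}=\int_{(t,\infty)}e^{-(1+\alpha/2)t'}\,d\Gamma(t')
\]
gives \eqref{limit} pointwise.

The functions on the left of \eqref{limit} solve the heat equation in $\cC$, and by \eqref{tail} they are locally bounded, uniformly in $\epsilon$. Interior estimates make the convergence locally uniform. Thus $a$ is a nonnegative solution of the heat equation in $\cC$.

Finally, $H(s_\rho,X_\rho)\le Cs_\rho^{1/4-\alpha/2}$, so the bound on \eqref{moment} gives
\[
a(s,-\sqrt s)\ge s^{-\alpha/2}\big(\psi_{\alpha/2}(-1)-Cs^{1/4}\big)>0\quad\text{for small }s.
\]
If $a$ vanished at some $(s_0,z_0)\in\cC$, the strong maximum principle would make it vanish on $\{s\le s_0,\ z<0\}$. Hence $a>0$.
\end{proof}

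\subsection{The Cost of a Narrow Leg}

For a finite measure $\mu$ of mass $|\mu|$, define
\[
R_\mu(s,z):=\int w(s,z-y)\,\mu(dy)-\sup_\tau\E_{s,z}\Big\{\int g(s_\tau,X_\tau-y)\,\mu(dy)\Big\}.
\]
Then $R(\mu):=R_\mu(T,0)=\inf_\tau\int\ell_\tau\,d\mu$ is the loss from buying the states in $\mu$ together. If $\mu$ is carried by $[0,h]$, stopping at once and using Lemma \ref{lem:single}(c) shows that
\begin{equation}\label{bdry}
0\le R_\mu(s,b(s))\le C|\mu|\min(1,h^2/s).
\end{equation}
For such $\mu$ we define, with $\theta=0$,
\begin{equation}\label{calR}
\cR(\mu):=\frac1{c_0}\int_0^\infty R^0_\mu(s,\beta\sqrt s)\,s^{\alpha/2-1}ds .
\end{equation}
The integral converges because $0<\alpha<2$, and $\cR(\mu)\le Ch^\alpha|\mu|$. By \eqref{scale}, replacing $\mu$ by its image under $y\mapsto Ly$ multiplies $\cR(\mu)$ by $L^\alpha$.

\begin{proposition}\label{prop:leg}
The functional $\cR$ is translation invariant, and so extends to all finite measures with compact support. Let $\mu$ be carried by $[y,y+h]$, and let $J\subset(y_*,\infty)$ be compact.
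\begin{enumerate}[(i)]
\item If $y\ge y_*$, then $R(\mu)\le Ce^{-cy^2}h^\alpha|\mu|$.
\item As $h\to0$, $R(\mu)=a(y)\cR(\mu)+o(h^\alpha)|\mu|$, uniformly in $\mu$ and $y\in J$.
\item There is $c_J>0$ such that $\ell_\tau(x)+\ell_\tau(x')\ge c_J|x-x'|^\alpha$ for all $x,x'\in J$ and all $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: no state is bought before the lowest one.} We claim that for $(s,z)\in\cC$ and $x\ge0$,
\begin{equation}\label{wait}
\E_{s,z}\{g(s_\rho,X_\rho-x)\}\ge g(s,z-x).
\end{equation}
For $x=0$ this is the optimality of $\rho$. For $x>0$, let $\E^x$ refer to the bridge from $z$ to $x$, under which $\rho<s$ almost surely. The left side of \eqref{wait} equals $p_s(z-x)\E^x\{u(X_\rho-x)\}$. Since $u(\cdot-x)$ is an increasing affine function of $u$, it suffices to show that $\E^x\{u(X_\rho)\}\ge u(z)$.

By \eqref{vpde}, the drift of $v(s_t,X_t)$ under this bridge is $(x/s_t)v_z\ge0$ before $\rho$. Moreover, $0\le v\le C(1+|z|)$. Hence
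\[
\E^x\{u(X_\rho)\}=\E^x\{v(s_\rho,X_\rho)\}\ge v(s,z)\ge u(z),
\]
which proves \eqref{wait}.

By \eqref{wait} and the strong Markov property, $\tau\vee\rho$ is at least as good as $\tau$ for every state $x\ge0$. We may therefore apply dynamic programming at $\rho$ to both terms of $R_\nu$. For $\nu$ with compact support in $[0,\infty)$ and $z\le b(s)$, this gives
\begin{equation}\label{dpp}
R_\nu(s,z)=\E_{s,z}\{R_\nu(s_\rho,b(s_\rho));\,\rho<s\}.
\end{equation}

\emph{Step 2: proof of (i).} Normalize $|\mu|=1$. Let $\nu$ be the law on $[0,1]$ whose image under $t\mapsto y+ht$ is $\mu$. Translation, \eqref{dpp} and \eqref{scale} give
\begin{equation}\label{mix}
h^{-\alpha}R(\mu)=\int_0^\infty R^{\theta h}_\nu\big(s,b(h^2s)/h\big)\,\Pi_{h,y}(ds),
\end{equation}
where $\Pi_{h,y}((0,s]):=h^{-\alpha}\Pb_{T,-y}\{0<s_\rho\le h^2s\}$.

By \eqref{bdry}, the integrand is at most $C\min(1,1/s)$. By \eqref{tail}, $\Pi_{h,y}((0,s])\le Ce^{-cy^2}s^{\alpha/2}$ for all $s$; when $h^2s>T$, use \eqref{tail} with $\epsilon=T$. Since $\alpha<2$, (i) follows.

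\emph{Step 3: proof of (ii).} The same bounds show that the part of \eqref{mix} outside $[\epsilon,1/\epsilon]$ is $O(\epsilon^{\alpha/2}+\epsilon^{1-\alpha/2})$, uniformly. On $[\epsilon,1/\epsilon]$ we use Lemma \ref{lem:single}(a),(b) and \eqref{scale}. They show that the integrand converges to $R^0_\nu(s,\beta\sqrt s)$ uniformly in $(s,\nu)$, and that these limits are equicontinuous in $s$.

By \eqref{limit}, the distribution function of $\Pi_{h,y}$ converges to that of $c_0^{-1}a(y)s^{\alpha/2-1}ds$, uniformly in $y\in J$. Therefore
\begin{equation}\label{conv}
h^{-\alpha}R(\mu)\to a(y)\cR(\nu)\quad\text{uniformly in $\nu$ and $y\in J$.}
\end{equation}
Shifting $\nu$ within $[0,1]$ has the same effect on $\mu$ as changing $y$ by $O(h)$. As $a$ is continuous and positive, \eqref{conv} shows that $\cR(\nu)$ is unchanged by such a shift. By scaling, $\cR$ is translation invariant, and \eqref{conv} becomes (ii).

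\emph{Step 4: proof of (iii).} We first show that $R_{\delta_0+\delta_h}(s,b(s))>0$ for all $s,h>0$ and $\theta\ge0$. Otherwise there are times $\tau_m$ whose losses for the states $0$ and $h$ both tend to zero.

Since $b(s_t)\le b(s)$, a Brownian motion started at $b(s)$ spends positive time above the boundary in every initial interval. By \eqref{A}, $A_t>0$ for all $t>0$, almost surely. Then \eqref{loss} for the state $0$ forces $\tau_m\to0$ in probability. The loss for the state $h$ therefore tends to $U(s,b(s)-h)>0$, a contradiction.

It follows from \eqref{calR} that $\cR(\delta_0+\delta_1)>0$. So (ii) gives (iii) when $|x-x'|$ is small. It also follows from \eqref{dpp} that $R(\delta_x+\delta_{x'})>0$ for all distinct $x,x'\in J$. This function of $(x,x')$ is continuous by Lemma \ref{lem:single}(a), and compactness finishes the proof.
\end{proof}

\subsection{Optimal Splitting into Many Legs}

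For a bounded Borel set $E$, let $\cR(E)$ be the value of $\cR$ at Lebesgue measure on $E$. Thus $\cR(x+LE)=L^{1+\alpha}\cR(E)$. Define the absolute constants
\begin{equation}\label{kappa}
\kappa_1:=\cR([0,1]),\qquad\kappa:=\inf m^\alpha\sum_{i=1}^m\cR(E_i)\le\kappa_1,
\end{equation}
where the infimum is over all $m\ge1$ and all Borel partitions $E_1,\dots,E_m$ of $[0,1)$. Let
\[
\cI(f):=\Big(\int_{y_*}^\infty\big(f(y)a(y)\big)^{1/(2+\gamma)}dy\Big)^{2+\gamma}.
\]
This is finite because $a(y)\le H(T,-y)\le Ce^{-cy^2}$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, $V_\infty=V_*$ and
\[
\lim_{n\to\infty}n^{1+\gamma}(V_n-V_\infty)=\kappa\,\cI(f),\qquad\text{where }0<\kappa<\infty .
\]
If every leg must be the restriction of $F$ to an interval of terminal prices, the same holds with $\kappa_1$ in place of $\kappa$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:reduce}, it suffices to prove that
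\begin{equation}\label{goal}
n^\alpha\Delta_n(f)\to\kappa\,\cI(f).
\end{equation}
We do so for every $\theta\ge0$ and every almost everywhere continuous $f$ with $0\le f\le Ce^{C|y|}$. Note that $\Delta_n(f)$ is the infimum of $\sum_iR(f\one_{E_i}dy)$ over Borel partitions of $\R$ into $n$ sets.

\emph{Step 1: the ends of the state space.} Fix an integer $k_0\ge2$, and let $N$ be large. We cover the complement of $[y_*+1/k_0,\,y_*+k_0)$ by at most $2N+2$ intervals:
\begin{itemize}
\item one leg $(-\infty,y_*]$, bought at time $0$ with no loss;
\item $N$ equal legs in $(y_*,y_*+1/k_0)$;
\item $\lfloor2^{-k}N\rfloor$ equal legs in $[y_*+k,y_*+k+1)$, for each $k_0\le k\le\log_2N$;
\item one leg for the remaining states, bought at $T$.
\end{itemize}
By Proposition \ref{prop:leg}(i) and Lemma \ref{lem:single}(a), the total loss is at most
\[
CN^{-\alpha}\Big(k_0^{-1-\alpha}+\sum_{k\ge k_0}2^{k\alpha}e^{-ck^2}\Big)+Ce^{-c(\log N)^2}.
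\]
For large $N$ this is at most $\epsilon(k_0)N^{-\alpha}$, where $\epsilon(k_0)\to0$ as $k_0\to\infty$.

\emph{Step 2: the upper bound.} Fix $\epsilon\in(0,1)$ and a partition $E_1,\dots,E_m$ of $[0,1)$, and put $\kappa'=m^\alpha\sum_i\cR(E_i)$. Cut $[y_*+1/k_0,y_*+k_0)$ into finitely many intervals $J_j$, and let $\bar c_j=\sup_{J_j}f\cdot\sup_{J_j}a$.

Tile $J_j$ by $n_j/m$ equal intervals, and split each tile by a scaled copy of the partition. By Proposition \ref{prop:leg}(ii), the loss on $J_j$ is at most
\[
\big(\kappa'\bar c_j|J_j|^{1+\alpha}+o(1)\big)n_j^{-\alpha}\qquad(n_j\to\infty).
\]
Share $(1-\epsilon)n$ legs among the $J_j$ in proportion to $\bar c_j^{1/(1+\alpha)}|J_j|$. Rounding, and intervals with $\bar c_j=0$, require only $O(1)$ further legs. Use Step 1 with $N=\lfloor\epsilon n/3\rfloor$ for the other states. Then
\[
\limsup_nn^\alpha\Delta_n(f)\le\frac{\kappa'}{(1-\epsilon)^\alpha}\Big(\sum_j\bar c_j^{1/(1+\alpha)}|J_j|\Big)^{1+\alpha}+\epsilon(k_0)(3/\epsilon)^\alpha .
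\]
Refine the intervals $J_j$, and then let $k_0\to\infty$, $\epsilon\to0$ and $\kappa'\to\kappa$. Since $f$ is locally Riemann integrable, we obtain $\limsup_nn^\alpha\Delta_n(f)\le\kappa\,\cI(f)$.

\emph{Step 3: the lower bound.} Assume $\cI(f)>0$. Choose disjoint compact intervals $J_1,\dots,J_l\subset(y_*,\infty)$ with $\underline c_j:=\inf_{J_j}f\cdot\inf_{J_j}a>0$, and let $J$ be their union. Consider any times $\tau_i$ and any partition $(E_i)_{i\le n}$ whose total loss $\sum_i\int_{E_i}f\ell_{\tau_i}\,dy$ is at most $C_0n^{-\alpha}$. By Step 2, such strategies include all nearly optimal ones.

Let $y_i$ minimize $\ell_{\tau_i}$ on $J$. Proposition \ref{prop:leg}(iii) gives
\begin{equation}\label{center}
\ell_{\tau_i}(y)\ge\tfrac12c_J|y-y_i|^\alpha,\qquad y\in J .
\end{equation}
Fix $L>1$, and set
\[
E_i'=E_i\cap J\cap[y_i-L/n,\,y_i+L/n],\qquad B=J\setminus\textstyle\bigcup_iE_i' .
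\]
By \eqref{center} and the bound on the total loss, $|B|\le CL^{-\alpha}$. For large $n$, each $E_i'$ lies in the interval $J_j$ that contains $y_i$. Let $n_j$ be the number of $y_i$ in $J_j$. By Proposition \ref{prop:leg}(ii), the total loss is at least
\begin{equation}\label{lower}
\sum_j\underline c_j\sum_{i:\,y_i\in J_j}\cR(E_i')-o(n^{-\alpha}).
\end{equation}

Cut $B\cap J_j$ into $N=\lceil\epsilon n\rceil$ pieces along a uniform grid of $J_j$. The values of $\cR$ at these pieces sum to at most $C|B|N^{-\alpha}$. Together with the sets $E_i'$, the pieces form a partition of $J_j$. Hence \eqref{kappa} gives
\[
\sum_{i:\,y_i\in J_j}\cR(E_i')\ge\kappa|J_j|^{1+\alpha}(n_j+N)^{-\alpha}-CL^{-\alpha}(\epsilon n)^{-\alpha}.
\]
Insert this in \eqref{lower}. H\"older's inequality and $\sum_jn_j=n$ yield
\[
\liminf_nn^\alpha\Delta_n(f)\ge\frac{\kappa}{(1+l\epsilon)^\alpha}\Big(\sum_j\underline c_j^{1/(1+\alpha)}|J_j|\Big)^{1+\alpha}-C(L\epsilon)^{-\alpha}.
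\]
Let $L\to\infty$ and then $\epsilon\to0$, and take the supremum over the families $(J_j)$. This proves \eqref{goal}.

\emph{Step 4: positivity, and interval legs.} Let $f=\one_J$ for a compact interval $J\subset(y_*,\infty)$. Inequality \eqref{center} holds for arbitrary times $\tau_i$, and it gives $\Delta_n(f)\ge cn^{-\alpha}$. Step 2 then forces $\kappa>0$.

Proposition \ref{prop:reduce} and its proof also apply to interval legs. For the upper bound, take $m=1$ in Step 2. In Step 3 the sets $E_i'$ are now intervals, so
\[
\sum_{i:\,y_i\in J_j}\cR(E_i')=\kappa_1\sum_{i:\,y_i\in J_j}|E_i'|^{1+\alpha}\ge\kappa_1(|J_j|-|B|)^{1+\alpha}n_j^{-\alpha},
\]
and we conclude as before.
\end{proof}

For interval legs, the construction in Step 2 is a recipe. It places the endpoints of the legs, in the variable $y$, with density proportional to $(fa)^{1/(2+\gamma)}$.

The states $y>y_*$ correspond to $S_T>K(y_*)$ if $\lab<\lambda$, and to $0<S_T<K(y_*)$ if $\lab>\lambda$. Thus $\cI(f)>0$ unless $F$ vanishes almost everywhere on that range. This has the following consequence.

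\begin{corollary}
Let $F$ be a Call with $\lab<\lambda$, or a Put with $\lab>\lambda$, of any positive strike. Then $V_\infty<V_n$ for every $n$, and $V_n-V_\infty\sim\kappa\,\cI(f)n^{-1-\gamma}$.
\end{corollary}

Without splitting, these are cases in which timing is trivial \citep[Corollary 3.3]{LL}. The Call is overpriced at all times before default and maturity, and is never bought early. The Put is bought immediately. Splitting strictly lowers the cost of both.

\section{Designing the Legs at the Time of Purchase}\label{sec:adaptive}

We now let the buyer choose each vanilla leg when she buys it. A strategy consists of stopping times $\tau_1,\dots,\tau_n$ and fractions $\pi_i(\omega,x)\ge0$ with $\sum_i\pi_i\equiv1$, where $\pi_i$ is $\F_{\tau_i}\otimes\mathcal B([0,\infty))$-measurable. At $\tau_i$ she buys the payoff $\pi_i(\cdot)F(\cdot)$. Her least cost is
\[
\hat V_n:=e^{-rT}\inf\sum_{i=1}^n\E^Q\{Z_{\tau_i}\pi_i(S_T)F(S_T)\}.
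\]

\begin{theorem}\label{thm:adaptive}
Under Assumption \ref{ass}, $0\le\hat V_n-V_\infty\le Cn^{-2}$. If $\cI(f)>0$, then also $\hat V_n-V_\infty\ge cn^{-2}$.
\end{theorem}

\begin{proof}
For each fixed terminal price, the strategy is a randomized stopping time, and randomization does not improve an optimal stopping value. The default state therefore costs at least $V^{\rm def}$, and one trade buys it at that cost. So we may assume $F(0)=0$.

Work under $\Pb_{T,0}$, and regard $\pi_i$ as a function of the state $y$. Let $M^y$ and $A^y$ be the Doob--Meyer parts of $w(s_t,X_t-y)$. We have $\sum_i\E\{\pi_i(y)M^y_{\tau_i}\}=\E\{M^y_T\}=0$. The computation in Proposition \ref{prop:reduce} then shows that the cost in excess of $V_\infty$ is $\int f\hat\ell\,dy$, where
\begin{equation}\label{lhat}
\hat\ell(y)=\sum_i\E\big\{\pi_i(y)\big(U(s_{\tau_i},X_{\tau_i}-y)+A^y_{\tau_i}\big)\big\}\ge0 .
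\end{equation}
Let $\Xi_t=X_t-b(s_t)$, which starts at $y_*$. Let $\bar\Xi$ be its running maximum, and let $\rho_y$ be its first passage time to $y$, capped at $T$. Then $A^y=0$ on $[0,\rho_y]$.

\emph{Upper bound.} Choose $\Lambda\ge0$ with $f(y)\le Ce^{\Lambda y}$ for $y\ge y_*$. An integer $m_0\ge3$ will be fixed below. Put $y_1=y_*$, and make the $i$th trade at $\rho_{y_i}$. Suppose that the time to maturity is then $s$ and that $m$ trades remain, counting this one.
\begin{itemize}
\item If $m\le m_0$ or $s=0$, buy all remaining states.
\item Otherwise, buy the remaining states up to $y_{i+1}=y_i+h$, where $h=m_0\sqrt s/m$.
\end{itemize}
No state $y>y_*$ is bought after $\rho_y$, and the states $y\le y_*$ are bought at time $0$. So the terms $A^y$ in \eqref{lhat} vanish. The total loss is at most $Ce_n(T)$, where $e_m(0)=0$ and
\begin{align*}
e_m(s)&=\int_0^\infty e^{\Lambda y}U(s,b(s)-y)\,dy&&(m\le m_0),\\
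e_m(s)&=\int_0^he^{\Lambda y}U(s,b(s)-y)\,dy+e^{\Lambda h}\,\E_{s,b(s)-h}\{e_{m-1}(s_\rho)\}&&(m>m_0).
\end{align*}

Let $\Psi(s)=\E_{s,b(s)}\{X_s^+e^{\Lambda X_s}\}$ and $\Psi(0)=0$. Then $c\sqrt s\le\Psi(s)\le C\sqrt s$. On $\{\rho=s\}$ we have $X_s\le0$. The strong Markov property therefore gives, for $0\le h\le\sqrt s$,
\begin{align*}
e^{\Lambda h}\,\E_{s,b(s)-h}\{\Psi(s_\rho)\}&=\E_{s,b(s)}\{(X_s-h)^+e^{\Lambda X_s}\}\\
&\le\Psi(s)-h\Phi(-1)\le\Psi(s)\big(1-c_1h/\sqrt s\big)
\end{align*}
for some $c_1>0$. Fix $m_0\ge3/c_1$.

We claim that $e_m\le L\Psi/m^2$ for a large constant $L$. For $m\le m_0$ this follows from Lemma \ref{lem:single}(a). For $m>m_0$, Lemma \ref{lem:single}(c) and induction give
\[
\frac{e_m(s)}{\Psi(s)}\le\frac{Cm_0^3}{m^3}+\frac{L(1-3/m)}{(m-1)^2}\le\frac{Cm_0^3}{m^3}+\frac L{m^2}-\frac L{m^3}.
\]
This proves the claim once $L\ge Cm_0^3$.

\emph{Lower bound.} Since $\cI(f)>0$ and $f$ is continuous almost everywhere, $f\ge c$ on some compact interval $J\subset(y_*,\infty)$ of positive length. For $y\in J$ and small $\delta>0$, let $G_y$ be the event that
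\begin{itemize}
\item $\rho_y\le T/3$ and $X\ge-1$ on $[0,\rho_y]$;
\item $X_{\rho_y+t}-X_{\rho_y}$ is less than $\delta/2$ for $t\le2\delta^2$, and positive for $\delta^2\le t\le2\delta^2$.
\end{itemize}
By the strong Markov property and scaling, $\Pb\{G_y\}\ge c_2>0$, uniformly in $y$ and $\delta$.

Consider a path in $G_y$. If $\bar\Xi_t\le y-\delta$, then $t<\rho_y$, and Lemma \ref{lem:single}(d) gives $U(s_t,X_t-y)\ge c\delta^2$.

Next, $t\mapsto-b(s_t)$ is nondecreasing and Lipschitz on $[0,T/2]$. So for small $\delta$, the process $\Xi$ stays below $y+\delta$ until $\rho_y+2\delta^2$, and it exceeds $y$ on $[\rho_y+\delta^2,\rho_y+2\delta^2]$. By \eqref{A}, $\bar\Xi_t\ge y+\delta$ implies $A^y_t\ge c\delta^2$.

For any strategy, \eqref{lhat} now yields
\[
\hat\ell(y)\ge c\delta^2\Big(c_2-\sum_{i=1}^n\Pb\{|\bar\Xi_{\tau_i}-y|<\delta\}\Big).
\]
Integration over $J$ gives $\int f\hat\ell\,dy\ge c\delta^2(c_2|J|-2n\delta)$. For large $n$, take $\delta=c_2|J|/(4n)$. The remaining $n$ are covered because $\hat V_n$ is nonincreasing.
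\end{proof}

\section{Further Applications}\label{sec:further}

\subsection{A Fee per Leg}

Let Assumption \ref{ass} hold with $\cI(f)>0$, and suppose that each leg fixed in advance carries a fee $\varepsilon$. The buyer minimizes $V_n+\varepsilon n$. By Theorem \ref{thm:main}, as $\varepsilon\to0$ the optimal number of legs satisfies
\[
n\sim\big((1+\gamma)\kappa\,\cI(f)/\varepsilon\big)^{1/(2+\gamma)}.
\]
Her total cost exceeds the insider's by an amount of order $\varepsilon^{(1+\gamma)/(2+\gamma)}$, where the exponent is about $0.594$. With adaptive legs and a fee for each permitted trade, Theorem \ref{thm:adaptive} gives the order $\varepsilon^{2/3}$.

\subsection{Stopping Brownian Motion with a Finite Signal}

The case $\theta=0$ has a meaning of its own. A player stops a standard Brownian motion $X$ on $[0,1]$ to maximize its expected value. Before the start she is told one of $n$ messages, which is a function of $X_1$ of her own design. Let $\mathcal V_n$ be her value, and let $\mathcal V_\infty$ be the value when $X_1$ is revealed.

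\begin{corollary}
With $\kappa$ as in \eqref{kappa},
\[
\lim_{n\to\infty}n^{1+\gamma}(\mathcal V_\infty-\mathcal V_n)=\kappa\Big(\int_{-\beta}^\infty\big(e^{-y^2/4}D_\gamma(y)\big)^{1/(2+\gamma)}dy\Big)^{2+\gamma}.
\]
\end{corollary}

\begin{proof}
Take $\theta=0$, $T=1$ and $f\equiv1$. Since $\E\{X_1\}=0$, we have $\mathcal V_\infty-\mathcal V_n=\Delta_n(1)$. Here $b(s)=\beta\sqrt s$, so $y_*=-\beta$, and \eqref{a} reduces to $a(y)=H(1,-y)$. Now apply \eqref{goal}.
\end{proof}

\subsection{Open Questions}

The constant $\kappa$ is characterized by \eqref{calR} and \eqref{kappa}, but we have no closed form for it. We do not know whether $\kappa=\kappa_1$, that is, whether interval legs are asymptotically optimal among all legs. Theorem \ref{thm:adaptive} gives the order of the adaptive loss, but not its leading constant. Finally, the rates are proved only for constant intensities. Since the exponent arises in a shrinking neighborhood of maturity, we expect it to persist for smooth local intensities whose difference does not vanish. We have not proved this.

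\end{document}
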